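# Memory Requirements of Recursive System Identification under Frequent Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive least squares identifies an $n$-dimensional linear system with $O(n^2)$ stored numbers and loses nothing relative to its batch version. We show that no estimator has this property when almost every step is attacked. We consider stable, persistently excited systems with sub-Gaussian disturbances that vanish with probability at least $\alpha$ and do not concentrate near any nonzero value. A batch estimator identifies such a system from $\tilde O(n/\alpha)$ measurements, which occupy $\tilde O(n^2/\alpha)$ bits. When $n$ and $1/\alpha$ exceed a fixed power of $\log(n/\alpha)$, we prove that in the worst case every one-pass estimator needs $\tilde\Omega(n^2/\alpha)$ bits or super-polynomially many measurements, regardless of its computing power. With hidden states, a separation of this kind occurs at every fixed attack probability. If the disturbances are also i.i.d. and symmetric, the optimal number of measurements for high accuracy with $M\ge\tilde\Omega(n^2)$ bits is $\tilde\Theta\big(n/\alpha+n^5/(\alpha M)^2\big)$. At the smallest memory, a smoothed subgradient method attains this rate with $O(n^2)$ operations per step. The other upper bounds use exhaustive search.

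## 1 Introduction

A controller that runs in real time must update its model as measurements arrive, usually without keeping them. For least squares, this costs nothing. Two $n\times n$ matrices summarize the trajectory, and the recursive estimate equals the batch estimate (Ljung and Söderström, 1983).

Least squares is unreliable under adversarial disturbances. Non-smooth estimators, which minimize a sum of residual norms, can instead recover the system exactly when some steps are free of attack (Feng and Lavaei, 2021). They tolerate every attack probability $p<1$ if the attack directions are balanced (Yalcin et al., 2024; Zhang et al., 2025), and arbitrary directions if $p<1/2$ (Kim and Lavaei, 2025a). To bring these estimators to real time, Yalcin, Kim and Lavaei (2025) take one subgradient step per measurement. Their method stores the whole trajectory, and its burn-in bound grows like $n^2(1-p)^{-2}$. They propose studying methods that use only part of the data. Kim and Lavaei (2025b) analyze such a method for partially observed systems.

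These works leave open whether any recursive estimator can match a batch estimator under attacks. We answer this question for passive, one-pass identification. Let $\alpha=1-p$. We assume stability, persistent excitation, sub-Gaussian tails, and diffuse attacks, and our lower bounds need $n\ge C\log^3(n/\alpha)$. ***We make three contributions.***

1. *Without symmetry, the memory must be nearly as large as the batch record.* A record of $\tilde O(n^2/\alpha)$ bits identifies the system. An estimator whose memory is smaller by a suitable polylogarithmic factor, and at least $n^2$, needs super-polynomially many measurements (Theorems 1 and 2).
2. *With hidden states, rare attacks cause the same problem.* For every fixed $p>0$ and every fixed polynomial memory budget, we construct systems that a batch estimator identifies from polynomially many measurements, while no estimator within the budget does (Theorem 3).
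3. *With i.i.d. symmetric disturbances, memory can be traded for measurements.* We determine the tradeoff for high accuracy up to logarithms. In particular, the factor $(1-p)^{-2}$ is unavoidable with $\tilde O(n^2)$ bits, and a smoothed subgradient method attains it (Theorems 4 and 5).

Memory lower bounds of the type used here originate with Raz (2016, 2017). We borrow the extractor viewpoint and the truncation of likely parameters from that work and from Garg et al. (2018). For parity learning with bias $\varepsilon$, Garg et al. (2021) proved a bound of order $n^2/\varepsilon$. It was recently improved to $n^2/\varepsilon^2$ by an argument that, like ours, encodes sequences of samples (arXiv:2612.49123). Related tradeoffs over finite fields appear in arXiv:2612.50783. In noisy parity learning, one sample changes the likelihood by a factor close to one. Here, one clean measurement can change it by a factor that grows with $n$. For real-valued regression, the bounds of Sharan et al. (2019), Dagan et al. (2019) and OpenAI (2026) concern at most quadratic memory, which in our problem is only the size of the unknown matrix.

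The closest statistical work is by Diakonikolas et al. (2025). They give a statistical-query lower bound of order $\sqrt n/\alpha^2$, up to logarithms, for noiseless regression with oblivious contamination, and they conjecture that the right dependence on $n$ is linear. We take from them the idea of hiding an atom inside noise that looks Gaussian. Diakonikolas et al. (2021) prove statistical-query bounds for outliers that depend on the regressors. Our bounds restrict only memory.

**Notation:** We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{KL}$ for relative entropy. Logarithms are natural. The letters $c,C$ denote positive constants. They are universal in the lower bounds and may depend on $\rho,\lambda,\sigma$ in the upper bounds. A tilde hides powers of $\ell:=\log\big(n/(\alpha\epsilon\zeta)\big)$, where $\epsilon\le1/2$ is the target accuracy and $\zeta\le1/2$ is defined below.

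## 2 Recursive Estimators and Disturbance Model

We observe one trajectory of
$$x_{t+1}=\bar Ax_t+\bar d_t,\qquad x_0=0,\tag{1}$$
where $\bar A\in\mathbb R^{n\times n}$ is unknown. Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$, and let $0<\alpha\le1/4$. The attacker knows $\bar A$ and the past.

**Assumption 1 (Clean steps).** $\mathbb P(\bar d_t=0\mid\mathcal F_t)\ge\alpha$ for all $t$.

**Assumption 2 (Stability, excitation and tails).** $\|\bar A\|_2\le\rho<1$. Moreover, for all $t$ and all unit vectors $v$,
$$\mathbb E[x_{t+1}x_{t+1}^\top\mid\mathcal F_t]\succeq\lambda^2I_n,\qquad \mathbb E\big[e^{(v^\top\bar d_t)^2/\sigma^2}\mid\mathcal F_t\big]\le2.$$

An attacker who controls most steps could imitate a second matrix as often as the true one is seen. The next condition excludes this.

**Assumption 3 (Diffuse attacks).** For every $t$, every coordinate $i$ and every closed interval $I$ of length $\zeta$, we have $\mathbb P(\bar d_{t,i}\in I\setminus\{0\}\mid\mathcal F_t)\le\alpha/2$.

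The resolution $\zeta$ enters our upper bounds only through its logarithm. The last assumption is used only in Section 3.3.

**Assumption 4 (Symmetry).** The vectors $\bar d_t$ are i.i.d., and $\bar d_t$ has the same law as $-\bar d_t$.

**Definition 1.** An *$M$-bit recursive estimator* with horizon $T$ maintains a state $V_t=U_t(V_{t-1},x_t)\in\{0,1\}^M$ and returns a function $\hat A$ of $V_T$. All maps are arbitrary and may depend on the parameters above and on an independent random seed. The estimator is *$\epsilon$-accurate* on a class of systems if $\mathbb P(\|\hat A-\bar A\|_F\le\epsilon)\ge0.9$ for every system in the class.

The definition covers finite-precision Kalman filters, stochastic first- and second-order methods, sketches, and replay buffers with any selection rule.

**Remark 1.** Our lower bounds use $\rho=1/2$, a small universal $\lambda$, a large universal $\sigma$, and $\zeta=\alpha^2/n$. They therefore hold for all less restrictive values. The hard systems have states on a grid of polynomial resolution, so storing a state exactly takes only $\tilde O(n)$ bits.

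## 3 Memory–Sample Tradeoffs

### 3.1 Attacks without Symmetry

We first describe a batch procedure, called Decode, which is a tournament in the manner of Birgé (1983). It receives transitions $(x,y)$, which are pairs $(x_t,x_{t+1})$ rounded to the grid $\delta\mathbb Z^n$. Let
$$\mathcal G=[-1,1]^n\cap\delta\mathbb Z^n,\qquad \gamma=\min\{\zeta/4,\ \lambda\epsilon/(20\sqrt n)\}.$$
For a row index $i$ and $a,a'\in\mathcal G$, let $S(a,a')$ count the transitions with
$$|y_i-a^\top x|\le\gamma\quad\text{and}\quad|(a-a')^\top x|>2\gamma.$$
We say that $a$ *beats* $a'$ if $S(a,a')>S(a',a)$. Row $i$ of the output is a point $a\in\mathcal G$ that minimizes $\max\{\|a'-a\|_2:a'\text{ beats }a\}$, where $\max\emptyset=0$.

**Theorem 1.** *Under Assumptions 1–3, there is an $\epsilon$-accurate recursive estimator with $T=O(n\ell/\alpha)$ and $M=O(n^2\ell^2/\alpha)$.*

This estimator stores its data and calls Decode (Appendix A). Our main result shows that little memory can be saved, even if far more data are available.

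**Theorem 2.** *Let $u\ge3\log(n/\alpha)$ be an integer, and suppose that*
$$n\ge Cu^3,\qquad M+n^2\le\frac{c\,n^2}{\alpha u^3}.$$
*For every $M$-bit recursive estimator with $T\le e^u-1$, there is a system satisfying Assumptions 1–3 for which*
$$\mathbb P\big(\|\hat A-\bar A\|_F\le c/\sqrt u\big)\le1/2.$$

For polynomial horizons, $u=O(\log(n/\alpha))$. The two theorems then locate the memory threshold at $\tilde\Theta(n^2/\alpha)$, provided that $n$ and $1/\alpha$ exceed $Cu^3$. For example, let $\alpha=1/n$. With $\tilde O(n^3)$ bits, $\tilde O(n^2)$ measurements suffice. With $n^{2.7}$ bits, accuracy $1/n$ requires $\exp(\Omega(n^{0.1}))$ measurements.

The proof is in Appendices B and C. The attacker cancels the low-frequency content of the clean measurements, so averaging reveals nothing. We expand the likelihood ratio backward in time. A measurement contributes only if it falls in an exponentially rare set, and a counting argument shows that an estimator can arrange this for roughly $M/n$ measurements. Each carries weight roughly $\alpha$. The estimator thus benefits from about $\alpha M/n$ clean equations, whereas it needs about $n$.

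### 3.2 Rare Attacks with Hidden States

A small $\alpha$ also arises when attacks are rare but a signal must cross several unobserved states. Consider the state $(z,\xi_1,\dots,\xi_L,y)\in\mathbb R^{n-1}\times\mathbb R^{L+1}$, with attack-free dynamics
$$z^+=0,\qquad\xi_1^+=a^\top z,\qquad\xi_{i+1}^+=\xi_i,\qquad y^+=\xi_L.\tag{2}$$
Only $(z,y)$ is measured, and $a$ is unknown. The attacker may add a disturbance only at the times of an i.i.d. Bernoulli$(p)$ process.

**Theorem 3.** *Fix $p\in(0,1)$ and $0\le\nu'<\nu$. For all large $n$, there are $L=O(\log n)$ and a finite family of systems (2), each with $\|a\|_2\le1/2$ and a causal sub-Gaussian attack policy, such that:*

1. *A batch estimator finds $a$ exactly from $O(n^{1+\nu}\log n)$ measurements, with probability at least $0.9$ on every member.*
2. *A recursive estimator with $n^{2+\nu'}$ bits needs $\exp\big(\Omega(n^{\min\{1,\nu-\nu'\}/3})\big)$ measurements to do the same.*

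The implied constants may depend on $p$ and $\nu$. The proof is in Appendix D.

### 3.3 Subgradient Method with a Buffer

Under Assumption 4, the attacker faces a dilemma. If few disturbances are small, the clean transitions can be collected in a small buffer. If many are small, a subgradient method makes fast progress. Algorithm 1 exploits both cases.

Let $\operatorname{clip}_w(v)=v\min\{1,w/\|v\|_2\}$. For $\|v\|_2\ge w$, this is $w$ times the subgradient of $\|v\|_2$. Its use against oblivious outliers follows d'Orsi et al. (2021); see also Pesme and Flammarion (2020). Geometrically decreasing steps go back at least to Goffin (1977).

---

**Algorithm 1: Buffered subgradient method with parameter $K\in[1,1/\alpha]$**

Use one rounded transition out of every $\Theta(\ell)$. Let
$$N_1=\Theta(n\ell/\alpha),\qquad N_2=\Theta\big(n\ell^3/(K\alpha)^2\big),\qquad\eta=\Theta\big(K\alpha/(n\ell^2)\big).$$
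Initialize $A_c=0$ and $r=\sqrt n$. While $r>\epsilon$:

- (i) Set $w=\Theta(r\sqrt\ell)$.
- (ii) Read $N_1$ transitions. Store those with $\|y-A_cx\|_2\le w/4$ in a buffer of capacity $2K\alpha N_1$.
- (iii) If the buffer did not overflow, apply Decode to it and return the result. Otherwise, empty it.
- (iv) Starting from $A=A_c$, update $A\leftarrow\Pi\big(A+\eta\operatorname{clip}_w(y-Ax)x^\top\big)$ on each of the next $N_2$ transitions. Here $\Pi$ projects onto $\{A:\|A-A_c\|_F\le r\}$.
- (v) Set $A_c\leftarrow A$ and $r\leftarrow r/2$.

Return $A_c$.

---

**Theorem 4.** *Under Assumptions 1–4, Algorithm 1 is $\epsilon$-accurate with*
$$M=O(Kn^2\ell^2),\qquad T=O\left(\frac{n\ell^3}{\alpha}+\frac{n\ell^5}{(K\alpha)^2}\right).$$
*If $K=1$, Steps (ii) and (iii) can be omitted. The algorithm then uses $O(n^2\ell)$ bits and $O(n^2)$ arithmetic operations per measurement.*

The algorithm does not need the disturbance law. The next result shows that its rate is optimal up to logarithms.

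**Theorem 5.** *Let $u=\lceil3\log(n/\alpha)\rceil$, $n\ge Cu^3$ and $\epsilon\le\alpha/4$. Every $M$-bit recursive estimator that is $\epsilon$-accurate under Assumptions 1–4 has*
$$T\ge c\left(\frac{n}{\alpha u}+\frac{n}{\alpha^2u^7(1+M/n^2)^2}\right).$$

The proofs are in Appendices E and F. The hard systems of Theorem 5 also satisfy the assumptions of Yalcin, Kim and Lavaei (2025), with $1-p\in[\alpha,2\alpha]$, so the lower bound applies to their model. Choosing the largest $K$ that fits in memory gives the following.

**Corollary 1.** *In the setting of Theorem 5, let $\zeta=\alpha^2/n$ and $M\ge Cn^2\ell^2$. The smallest horizon of an $\epsilon$-accurate $M$-bit recursive estimator is*
$$\tilde\Theta\left(\frac n\alpha+\frac{n^5}{\alpha^2M^2}\right).$$

## 4 Memory and Time Complexity

The table lists the optimal horizon up to logarithms. It assumes that $n$ and $1/\alpha$ are polynomially related, that $\zeta=\alpha^2/n$, and that $\epsilon\le\alpha/4$ is inverse polynomial.

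| Memory, up to logarithms | Assumptions 1–4 | Assumptions 1–3 |
|---|---|---|
| $n^2$ | $n/\alpha^2$ | super-polynomial |
| $Kn^2$, with $1\le K\le\alpha^{-1/2}$ | $n/(K\alpha)^2$ | super-polynomial |
| $n^2/\sqrt\alpha$ | $n/\alpha$ | super-polynomial |
| $n^2/\alpha$ | $n/\alpha$ | $n/\alpha$ |

The full subgradient method of Yalcin, Kim and Lavaei (2025) spends $O(Tn^2)$ operations per step and rereads its data, so it is not subject to our memory restriction. With $K=1$, Algorithm 1 has the per-step cost of recursive least squares. Under Assumption 4, Theorem 5 shows that extra computation cannot improve its worst-case horizon by more than logarithmic factors at this memory size. The remaining upper bounds call Decode, which takes $\exp(O(n\ell))$ time.

## 5 Conclusion

Under frequent attacks, recursive identification is provably weaker than batch identification. For diffuse attacks without symmetry, a polynomial horizon requires nearly as much memory as the batch record. For i.i.d. symmetric disturbances, the horizon falls quadratically with memory until it reaches the batch rate at about $n^2/\sqrt\alpha$ bits.

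Three questions remain open. Our upper bound on the tradeoff does not cover disturbances with zero-mean directions and adaptively chosen lengths. Our lower bounds do not cover multiple passes or designed control inputs. Finally, the logarithmic gaps leave fully observed systems with constant $\alpha$ unresolved.

# Appendix

## A Proof of Theorem 1

In Appendices A and E, we enlarge $\ell$ by a constant if necessary, so that it exceeds any required constant and $T\le e^{4\ell}$. By Assumption 2 and a union bound, with probability at least $1-e^{-\ell}$ all disturbance coordinates up to time $e^{4\ell}$ are $O(\sqrt\ell)$. In that case,
$$\max_{t\le T}\|x_t\|_2\le B:=C\sqrt{n\ell}.\tag{3}$$
The estimators give up if (3) fails. Let $\delta=e^{-C\ell}$ with $C$ large, and let $\tilde x_t$ be the rounding of $x_t$ to $\delta\mathbb Z^n$. A transition then occupies $O(n\ell)$ bits.

Theorem 1 follows by applying the next lemma to the times $2,4,\dots,2N_1$.

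**Lemma 1.** *Suppose that Assumptions 1–3 hold. Fix $N_1=\lceil Cn\ell/\alpha\rceil$ positive times with gaps of at least two. Outside an event of probability $e^{-\ell}$, (3) implies the following. Decode has error at most $\epsilon$ on every subset of these transitions that contains all those with $\bar d_t=0$.*

**Proof.** Let $v$ be a unit vector and $Z=v^\top x_t$. Conditionally on $\mathcal F_{t-1}$, the variable $Z$ is a constant plus a sub-Gaussian variable. Hence $\|Z\|_{L^4}\le\|Z\|_{L^2}+C\sigma$, while $\|Z\|_{L^2}\ge\lambda$. The Paley–Zygmund inequality gives
$$\mathbb P(|v^\top x_t|\ge\lambda/2\mid\mathcal F_{t-1})\ge c.\tag{4}$$

Fix $i$, and let $a^*\in\mathcal G$ be row $i$ of $\bar A$ rounded toward zero. For our choice of $\delta$, the rounding error is at most $\epsilon/(2\sqrt n)$, and (3) implies
$$|\tilde x_{t+1,i}-a^{*\top}\tilde x_t-\bar d_{t,i}|\le\gamma.$$
Fix $a\in\mathcal G$ such that $v=a-a^*$ has norm at least $\epsilon/(2\sqrt n)$. Define
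$$I_t=\mathbf 1\{|v^\top\tilde x_t|>2\gamma\},\qquad Z_t=I_t\Big(\mathbf 1\{\bar d_t=0\}-\mathbf 1\{|\bar d_{t,i}-v^\top\tilde x_t|\le2\gamma\}\Big).$$
Under (3), every subset allowed in the lemma satisfies $S(a^*,a)-S(a,a^*)\ge\sum_tZ_t$, where the sum runs over all $N_1$ times.

When $I_t=1$, the interval in the second indicator excludes zero and has length at most $\zeta$. Assumptions 1 and 3 therefore give
$$\mathbb E[2^{-Z_t/2}\mid\mathcal F_t]\le1-\alpha I_t\Big(1-2^{-1/2}-\tfrac12(2^{1/2}-1)\Big)\le1-\alpha I_t/12.$$
If $|v^\top x_t|\ge\lambda\|v\|_2/2$, then $|v^\top\tilde x_t|\ge\lambda\|v\|_2/4>2\gamma$. By (4), $\mathbb E[2^{-Z_t/2}\mid\mathcal F_{t-1}]\le1-c\alpha$. Since $Z_t$ is $\mathcal F_{t+1}$-measurable and the gaps are at least two,
$$\mathbb P\Big(\sum_tZ_t\le0\Big)\le e^{-c\alpha N_1}.$$

There are $e^{O(n\ell)}$ choices of $(i,a)$. Thus, outside an event of probability $e^{-\ell}$, the point $a^*$ beats every point at distance at least $\epsilon/(2\sqrt n)$ from it. The objective of Decode is then below $\epsilon/(2\sqrt n)$ at $a^*$ and at least this large at every such point. Each output row has error at most $\epsilon/\sqrt n$. ∎

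## B A General Bound for Learners with Bounded Memory

Let $\Theta$ be a finite set, and let $\mathbb E_\theta$ denote the uniform average over it. Let $\mathsf N$ be a law on a countable set $\mathcal S$. For each $\theta$, let $\chi_\theta:\mathcal S\to[-1,\infty)$ have mean zero under $\mathsf N$ and vanish outside a common finite nonempty set $\mathcal S_0$. Given $\theta$, a learner reads i.i.d. samples $s_1,\dots,s_T$ with law $(1+\chi_\theta)\mathsf N$ and keeps an $M$-bit state $V_t=U_t(V_{t-1},s_t)$.

**Proposition 1.** *Let $u,j\ge1$ be integers, let $0<\beta\le1/2$, and set*
$$J=4uj,\qquad\Gamma=5uJ,\qquad\Lambda=e^{3uj}.$$
*Suppose that $T+1\le e^u$, that $|\chi_\theta|\le e^u$, and that the following conditions hold.*

*(a) Every $f:\Theta\to[0,e^\Gamma]$ has a set $\mathcal E(f)\subseteq\mathcal S_0$ with $\mathsf N(\mathcal E(f))\le e^{-\Gamma}$ such that, for $s\notin\mathcal E(f)$,*
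$$\mathbb E_\theta[f\chi_\theta(s)]\le e^{-u}\,\mathbb E_\theta f+e^{-\Gamma},\qquad\mathbb E_\theta[f|\chi_\theta(s)|]\le\beta\,\mathbb E_\theta f+e^{-\Gamma}.\tag{5}$$

*(b) The integer $\tau=\lceil2(M+J\log|\mathcal S_0|)/\Gamma\rceil+4$ satisfies $\beta\tau\le j/8$.*

*If the learner outputs a set of at most $|\Theta|/\Lambda$ parameters, this set contains a uniformly drawn $\theta$ with probability at most $22e^{u-j}$.*

**Proof.** By conditioning on the seed, we may assume that the learner is deterministic. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation when the samples are i.i.d. with law $\mathsf N$.

*Step 1: Truncation.* Set $\mu_0=\tilde\mu_0=1$. On reachable states, define
$$\tilde\mu_t(v,\theta)=\mathbb E_0\big[\mu_{t-1}(V_{t-1},\theta)(1+\chi_\theta(s_t))\mid V_t=v\big],\qquad\mu_t=\tilde\mu_t\mathbf 1\{\tilde\mu_t\le\Lambda\}.$$
Say that a run *stops* at the first $t$ with $\tilde\mu_t(V_t,\theta)>\Lambda$. By induction, $\mathbb P_0(V_t=v)\tilde\mu_t(v,\theta)$ is the probability under $\theta$ that $V_t=v$ and that the run has not stopped before $t$. In particular, $\mathbb E_0\tilde\mu_t(V_t,\theta)\le1$.

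We claim that, for every $t_0\le T$ and every $[0,1]$-valued function $F$,
$$\mathbb E_0\mathbb E_\theta F(V_{t_0},\theta)\le1/\Lambda\quad\Longrightarrow\quad\mathbb E_0\mathbb E_\theta\big[F(V_{t_0},\theta)\tilde\mu_{t_0}(V_{t_0},\theta)\big]\le22e^{-j}.\tag{6}$$
By Markov's inequality, (6) applies to $F=\mathbf 1\{\tilde\mu_{t_0}>\Lambda\}$ and bounds the probability of stopping at $t_0$. At $t_0=T$, it also applies to the indicator of success. Summing these bounds proves the proposition. It remains to prove (6). We abbreviate $F=F(V_{t_0},\theta)$.

*Step 2: Backward expansion.* For $R\subseteq\{1,\dots,t_0\}$, let $W_R(\theta)=\prod_{t\in R}|\chi_\theta(s_t)|$. For $R\subseteq(t,t_0]$ with $|R|<J$, define the function of $\theta$
$$f_{t,R}=F\,W_R\,\mu_{t-1}(V_{t-1},\cdot)\le e^{uJ}\Lambda\le e^\Gamma.$$
Call $t$ *exceptional for $R$* if $|R|<J$ and $s_t\in\mathcal E(f_{t,R})$. Set $\mathcal R_{t_0}=\{\emptyset\}$ and
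$$\mathcal R_{t-1}=\mathcal R_t\cup\{R\cup\{t\}:R\in\mathcal R_t,\ t\text{ is exceptional for }R\}.$$
The family $\mathcal R_t$ is a function of $(V_t,s_{t+1},\dots,s_{t_0})$. Define
$$X_t=\mathbb E_0\mathbb E_\theta\Bigg[\sum_{R\in\mathcal R_t,\ |R|<J}FW_R\,\tilde\mu_t(V_t,\theta)+\Lambda\sum_{R\in\mathcal R_t,\ |R|=J}W_R\Bigg].$$
The quantity to be bounded in (6) is $X_{t_0}$.

Under $\mathbb P_0$, the samples after time $t$ are independent of $(V_{t-1},s_t)$. We may therefore replace $\tilde\mu_t(V_t,\theta)$ in $X_t$ by $\mu_{t-1}(V_{t-1},\theta)(1+\chi_\theta(s_t))$. For every realization of the samples, (5) gives
$$\mathbb E_\theta\big[f_{t,R}(1+\chi_\theta(s_t))\big]\le(1+e^{-u})\mathbb E_\theta f_{t,R}+e^{-\Gamma}+\mathbf 1\{t\text{ exceptional for }R\}\,\mathbb E_\theta\big[FW_{R\cup\{t\}}\mu_{t-1}\big].$$
Now use $\mu_{t-1}\le\tilde\mu_{t-1}$, or $F\mu_{t-1}\le\Lambda$ for a new set of size $J$. There are at most $(T+1)^J\le e^{uJ}$ sets of size at most $J$. Hence $X_t\le(1+e^{-u})X_{t-1}+e^{uJ-\Gamma}$, and
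$$X_{t_0}\le e\,(X_0+e^{-j}).\tag{7}$$

*Step 3: Few times are exceptional.* The *trace* of $R\in\mathcal R_0$ is the set of times $t$ that are exceptional for $R\cap(t,t_0]$. It contains $R$. Let $\Omega_1$ be the event that every trace has at most $\tau$ elements.

Fix a memory state $v$, a set $R$ with $|R|\le J$, and values $(\bar s_t)_{t\in R}$ in $\mathcal S_0$. Substitute these fixed objects for $V_{t_0}$ and $(s_t)_{t\in R}$ in $f_{t,R\cap(t,t_0]}$. The resulting function depends on the samples only through $V_{t-1}$. Conditionally on the past, $s_t$ falls in its exceptional set with probability at most $e^{-\Gamma}$. This happens at $\tau$ or more times with probability at most $(Te^{-\Gamma})^\tau\le e^{-\tau\Gamma/2}$.

There are at most $2^M(e^u|\mathcal S_0|)^J$ choices of the fixed objects, and every actual trace arises from one of them. Thus
$$\mathbb P_0(\Omega_1^c)\le\exp\big(M+uJ+J\log|\mathcal S_0|-\tau\Gamma/2\big)\le e^{-\Gamma}.$$

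List the trace of $R$ in decreasing order. Given the samples, the positions of the elements of $R$ in this list determine $R$. Indeed, when we scan backward in time, $R\cap(t,t_0]$ determines whether $t$ belongs to the trace, and the recorded positions then determine whether $t\in R$. On $\Omega_1$, the family $\mathcal R_0$ therefore has at most $\binom\tau i$ members of size $i$.

*Step 4: Each selected time has small weight.* Let $\Omega_2$ be the event that $s_{\max R}\notin\mathcal E(W_{R\setminus\{\max R\}})$ for all nonempty $R$ with $|R|\le J$. By independence, $\mathbb P_0(\Omega_2^c)\le e^{uJ-\Gamma}$. On $\Omega_2$, repeated use of (5) gives
$$\mathbb E_\theta W_R\le\beta^{|R|}+2e^{-\Gamma}.$$

*Step 5: Summation.* The sets with $|R|\le j$ contribute at most $e^{2uj}/\Lambda\le e^{-j}$ to $X_0$. For $i\ge j$, condition (b) gives
$$\binom\tau i\beta^i\le(e\tau\beta/i)^i\le e^{-i}.$$
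On $\Omega_1\cap\Omega_2$, the larger sets therefore contribute at most
$$\sum_{i>j}e^{-i}+\Lambda e^{-J}+2\Lambda e^{uJ-\Gamma}\le4e^{-j}.$$
The complementary event has probability at most $2e^{uJ-\Gamma}$, and the integrand is always at most $\Lambda e^{2uJ}\le e^{3uJ}$. This event contributes at most $2e^{-j}$. Hence $X_0\le7e^{-j}$, and (7) proves (6). ∎

## C Proof of Theorem 2

**The hard systems.** Let $k=n-1$. Suppose that $u\ge3\log(n/\alpha)$ and $D$ are integers with
$$n\ge C_1u^3,\qquad T+1\le e^u,\qquad C_1u\le D\le\frac{c_1}{\alpha u^2(1+M/n^2)},\tag{8}$$
where $C_1$ is large and $c_1$ is small. Set
$$q=\lceil4/\alpha\rceil,\qquad g=\big\lfloor\sqrt{k/(2400u)}\big\rfloor,\qquad H=Dqg,\qquad N=2H+1.$$
Then $g\ge2$, $H\le5\sqrt n/\alpha^2$, $\max\{N,15\alpha H\}\le e^u$, and
$$kq^2/H^2\le9600\,u/D^2.\tag{9}$$

Let $\phi(y)\propto e^{-y^2/(2H^2)}$ be the discrete Gaussian law on $\mathbb Z$. Its normalizing constant lies in $[2H,3H]$. Thus $\phi\le1/(2H)$ everywhere, $\phi\ge1/(5H)$ on $[-H,H]$, and $\phi\ge1/(10H)$ on $[-3H/2,3H/2]$.

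Define the $N$-periodic Fejér kernel
$$\Phi_D(x)=\frac1N\sum_{|l|<D}\Big(1-\frac{|l|}D\Big)e^{2\pi\mathrm ilx/N}=\frac{\sin^2(\pi Dx/N)}{ND\sin^2(\pi x/N)}.$$
Let $\kappa=2\Phi_{2D}-\Phi_D$ be the de la Vallée Poussin kernel, and let $\psi(x)=\mathbf 1\{x\equiv0\bmod N\}-\kappa(x)$. The two formulas for $\Phi_D$ give
$$|\kappa|\le\frac{4D}N,\qquad\sum_{|x|\le H}|\psi(x)|\le4,\qquad|\psi(x)|\le\frac N{4Dx^2}\quad(0<|x|\le H),\tag{10}$$
and
$$\psi(x)=\frac1N\sum_{D<|l|\le H}\hat\psi_l\,e^{2\pi\mathrm ilx/N},\qquad0\le\hat\psi_l\le1.\tag{11}$$

A *channel* assigns to each $m\in\mathbb Z$ a law on $\mathbb Z$. Define the reference channel
$$Q(y\mid m)=\phi(y)+3\alpha\,\psi(y-m)\mathbf 1\{|y|\le H\}.$$
It sums to one by (11). It is at least $\phi(y)/2$, because $3\alpha|\kappa|\le6\alpha D/H\le1/(10H)$. Define also
$$P^{\rm sym}(y\mid m)=Q(y-m\mid0),\qquad P^{\rm adv}(y\mid m)=\begin{cases}Q(y\mid m),&|m|\le H/2,\\P^{\rm sym}(y\mid m),&|m|>H/2.\end{cases}$$

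For $\theta\in\Theta=\{0,1\}^k$ and a channel $P$, we construct a system as follows. Let $z_0=0$. Let $z_1,z_2,\dots$ be independent, each equal to zero on one side of a fair coin and uniform on $\{-q,\dots,q\}^k$ on the other. Draw $y_t\sim P(\cdot\mid\theta^\top z_t)$, and put $y_{-1}=0$. Then $x_t=(z_t/q,\ y_{t-1}/H)$ obeys (1) with
$$\bar A=\frac qH\begin{pmatrix}0&0\\\theta^\top&0\end{pmatrix},\qquad\bar d_t=\Big(\frac{z_{t+1}}q,\ \frac{y_t-\theta^\top z_t}H\Big).\tag{12}$$

For each of $P^{\rm sym}$ and $P^{\rm adv}$ and each $m$, there is $m'\in\{0,m\}$ with $|m-m'|\le H/2$ such that
$$P(m\mid m)\ge2\alpha,\qquad P(\cdot\mid m)\ge\tfrac12\phi(\cdot-m'),\qquad P(y\mid m)\le\tfrac32\phi(y-m')\quad(y\ne m).\tag{13}$$
The first inequality uses $\kappa(0)=3D/N\le1/3$. We now check the assumptions.

- Assumption 1 follows from $P(m\mid m)\ge2\alpha$ and the fair coin.
- For Assumption 2, (9) gives $\|\bar A\|_2\le1/2$. The conditional covariance of $x_{t+1}$ is diagonal. Its first $k$ entries are at least $1/6$, and its last is at least $\operatorname{Var}(\phi)/(2H^2)\ge c$. Hoeffding's lemma and (13) give a universal sub-Gaussian constant.
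- For Assumption 3, the grid spacings exceed $\zeta=\alpha^2/n$. Each nonzero value of a coordinate has probability at most $\max\{1/(2q+1),3/(4H)\}\le\alpha/2$.

For $P^{\rm sym}$, Assumption 4 holds as well, since $\phi$ and $\psi$ are even.

We need the following lemma, whose proof is deferred to the end of this section. Say that a learner *succeeds* if its output differs from $\theta$ in at most $k/4$ coordinates.

**Lemma 2.** *Assume (8). Let $\theta$ be uniform on $\Theta$. A learner with $M+3u$ bits reads $T$ i.i.d. pairs $(z,y)$, where $z$ is uniform on $\{-q,\dots,q\}^k$ and $y\sim P(\cdot\mid m)$ with $m=\theta^\top z$. Suppose that*
$$T\max_\theta\mathbb E_z\Big[\mathrm{KL}\big(P(\cdot\mid m)\,\|\,Q(\cdot\mid m)\big)\mathbf 1\{|m|\le H/2\}\Big]\le c_1n/u^2.\tag{14}$$
*Then the learner succeeds with probability at most $1/3$.*

**Reduction.** An $M$-bit estimator for (12) yields such a learner. The learner keeps the estimator's memory and $y_{t-1}$. At time $t$, it tosses a coin. It either uses its sample as $(z_t,y_t)$, or sets $z_t=0$ and draws $y_t\sim P(\cdot\mid0)$ itself. It also draws $y_0$ itself. It then feeds $x_t$ to the estimator. By (13), all $|y_t|$ are at most $2nH$, except with probability $Ce^{u-cn^2}\le1/20$. Hence $3u$ extra bits suffice.

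Finally, the learner rounds the first $k$ entries of the last row of $\hat A$ to $\{0,q/H\}$. Each wrong bit contributes at least $q^2/(4H^2)$ to the squared error. An error of at most $\sqrt u/D$ thus leaves at most $4ug^2\le k/4$ wrong bits. Under (8) and (14), some $\theta$ therefore satisfies
$$\mathbb P\big(\|\hat A-\bar A\|_F\le\sqrt u/D\big)\le1/2.\tag{15}$$

For $P=P^{\rm adv}$, the left side of (14) is zero. Taking $D=\lceil C_1u\rceil$ proves Theorem 2. ∎

The proof of Lemma 2 uses a Hausdorff–Young inequality with an exponential gain. Its tensorization step is the standard one of Beckner (1975). For $f:\Theta\to\mathbb C$, write $\hat f(v)=\mathbb E_\theta[f(\theta)e^{\mathrm i\theta^\top v}]$.

**Lemma 3.** *Let $h=g^2$ and $2/(qg)\le|\omega|\le\pi$. For every nonzero $f\ge0$ and uniform $z\in\{-q,\dots,q\}^k$,*
$$\mathbb E_z|\hat f(\omega z)|^{2h}\le e^{-k/60}(\mathbb E_\theta f)^{2h}\Big(\frac{\max f}{\mathbb E_\theta f}\Big)^2.$$

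**Proof.** Let $r=1+1/h$. We first show that, for complex $a_0,a_1$,
$$\mathbb E_{z_1}\Big|\frac{a_0+e^{\mathrm i\omega z_1}a_1}2\Big|^{2h}\le e^{-1/60}\Big(\frac{|a_0|^r+|a_1|^r}2\Big)^{2h/r}.\tag{16}$$
By homogeneity, take $|a_0|=1+b$ and $|a_1|=1-b$ with $|b|\le1$. For some phase $\varphi$, the left side equals
$$\mathbb E_{z_1}\Big(1-(1-b^2)\sin^2\frac{\omega z_1+\varphi}2\Big)^h\le1.$$
The even binomial coefficients of $r$ are nonnegative. Hence the last factor in (16) is at least $\big(1+rb^2/(2h)\big)^{2h/r}\ge1+b^2$. This proves (16) when $|b|\ge1/2$.

Suppose that $|b|<1/2$, and let $d=\min\{q,\lfloor\pi/|\omega|\rfloor\}$. Then $2/g\le d|\omega|\le\pi$. In each pair $\{z_1,z_1+d\}$, one point has its angle at distance at least $1/g$ from $2\pi\mathbb Z$. There are at least $q+1$ such pairs in $\{-q,\dots,q\}$, and each point lies in at most two. So at least a quarter of the points have squared sine at least $1/(\pi^2h)$. The left side of (16) is then at most
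$$\tfrac34+\tfrac14e^{-3/(4\pi^2)}<e^{-1/60}.$$

Let $f_0,f_1$ be the restrictions of $f$ to $\theta_1=0,1$. Apply (16) in $z_1$, and then Minkowski's inequality in $L^{2h/r}$ of the other coordinates. This gives
$$\|\hat f(\omega\,\cdot)\|_{L^{2h}}^r\le e^{-r/(120h)}\cdot\tfrac12\Big(\|\hat f_0(\omega\,\cdot)\|_{L^{2h}}^r+\|\hat f_1(\omega\,\cdot)\|_{L^{2h}}^r\Big).$$
By induction, $\mathbb E_z|\hat f(\omega z)|^{2h}\le e^{-k/60}(\mathbb E_\theta f^r)^{2h/r}$. The bound $\mathbb E_\theta f^r\le(\max f)^{1/h}\mathbb E_\theta f$ completes the proof. ∎

**Proof of Lemma 2.** We first treat $P=Q$ using Proposition 1. Under $\mathsf N$, let $z$ be uniform and let $y\sim\phi$ be independent of it. Set
$$\chi_\theta(z,y)=\frac{3\alpha\,\psi(y-\theta^\top z)}{\phi(y)}\mathbf 1\{|y|\le H\},\qquad j=\Big\lfloor\frac k{12000u^2}\Big\rfloor,\qquad\beta=120\alpha D.$$
Then $|\chi_\theta|\le15\alpha H\le e^u$ and $k/1200\le\Gamma\le k/600$. The set $\mathcal S_0=\{(z,y):|y|\le H\}$ has $\log|\mathcal S_0|\le2ku$.

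To check (a), let $0\le f\le e^\Gamma$. If $\mathbb E_\theta f\le e^{-2\Gamma}$, then (5) holds with $\mathcal E(f)=\emptyset$. Otherwise, let $\mathcal E(f)$ consist of the pairs in $\mathcal S_0$ such that
$$|\hat f(2\pi lz/N)|>e^{-2u}\,\mathbb E_\theta f\quad\text{for some }D<|l|\le H.$$
These frequencies have absolute value between $2D/H=2/(qg)$ and $\pi$. Lemma 3 and Markov's inequality give
$$\mathsf N(\mathcal E(f))\le Ne^{4ug^2+6\Gamma-k/60}\le e^{u-k/200}\le e^{-\Gamma}.$$
For $(z,y)\in\mathcal S_0\setminus\mathcal E(f)$, the expansion (11) yields
$$|\mathbb E_\theta[f\chi_\theta(z,y)]|\le15\alpha He^{-2u}\,\mathbb E_\theta f\le e^{-u}\,\mathbb E_\theta f.$$
For every residue $x$, Fourier inversion gives
$$\mathbb E_\theta\big[f\,\mathbf 1\{\theta^\top z\equiv x\bmod N\}\big]\le\frac{2D+2}N\,\mathbb E_\theta f.$$
Together with (10), this implies
$$\mathbb E_\theta[f|\chi_\theta(z,y)|]\le60\alpha H\,\frac{2D+2}N\,\mathbb E_\theta f\le\beta\,\mathbb E_\theta f.$$
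Thus (a) holds. For a learner with $M+3u$ bits, $\tau\le Cju^2(1+M/n^2)$. Hence (8) gives (b) and $\beta\le1/2$.

A Hamming ball of radius $k/4$ has density at most $e^{-k/8}\le1/\Lambda$. Under $Q$, the success probability is therefore at most $22e^{u-j}\le e^{-j/2}$.

For a general $P$, let $P'$ equal $P$ when $|m|\le H/2$ and $Q$ otherwise. By Hoeffding's inequality, (8) and (9), replacing $P$ by $P'$ changes the success probability by at most
$$2Te^{-H^2/(8kq^2)}\le1/20.$$
By (14), the joint laws of $\theta$ and the samples under $P'$ and $Q$ have relative entropy at most $j/10$. For any two laws and any event $E$, data processing gives
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2.\tag{17}$$
So the success probability under $P'$ is at most $(j/10+\log2)/(j/2)\le1/4$. Under $P$, it is at most $1/3$. ∎

## D Proof of Theorem 3

Let $\alpha=n^{-\nu}$, and let $L$ be the least integer with $p_0:=(1-p)^L\le\alpha$. Set
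$$M=\lfloor n^{2+\nu'}\rfloor,\qquad u=\lfloor c\,n^{\min\{1,\nu-\nu'\}/3}\rfloor,\qquad D=\lceil C_1u\rceil.$$
For large $n$, (8) holds whenever $T+1\le e^u$. Use the notation of Appendix C, and take $a=(q/H)\theta$ with $\theta\in\Theta$.

The state starts at zero, and the attacker works in cycles. It waits for an attack time and injects $z/q$, with $z$ uniform on $\{-q,\dots,q\}^k$. The value $m/H$, where $m=\theta^\top z$, then enters the hidden states. If one of the next $L$ transitions is an attack time, the attacker uses the first such time to replace this value by $y/H$, where
$$y\sim\frac{P^{\rm adv}(\cdot\mid m)-p_0\mathbf 1\{\cdot=m\}}{1-p_0}.$$
By (13), this is a probability law and the disturbance is sub-Gaussian. Otherwise, $y=m$. The attacker does nothing else until the value has been measured, and then begins a new cycle.

The measurements in a cycle are determined by a pair $(z,y)$ with $y\sim P^{\rm adv}(\cdot\mid\theta^\top z)$ and by an independent geometric waiting time. The cycles are i.i.d. A learner can simulate one cycle per sample, drawing the waiting times from its seed. Lemma 2 therefore proves the second claim.

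For the first claim, choose the $\theta'\in\Theta$ that satisfies $y=\theta'^\top z$ in the most cycles. The true parameter satisfies this equation with probability at least $2\alpha$. Any other does so with probability at most
$$\frac1{2q+1}+\frac3{4H}\le\alpha.$$
Chernoff's bound and a union bound over $\Theta$ show that $O(n/\alpha)$ cycles suffice. A cycle has mean length $O(L+1/p)$, so Markov's inequality gives the stated horizon. ∎

## E Proof of Theorem 4

The algorithm uses the times $t=h,2h,\dots$, where $h=\lceil C\ell\rceil$. For these times, define
$$X_t=\sum_{i=0}^{h-2}\bar A^i\bar d_{t-1-i},\qquad Y_t=\bar AX_t+\bar d_t.$$
The pairs $(X_t,Y_t)$ are i.i.d., and each is independent of all transitions used earlier. Also, $X_t$ is independent of $\bar d_t$. Under (3), the rounded states $\tilde x_t$ and $\tilde x_{t+1}$ are within $\delta'=\sqrt n\,\delta+\rho^{h-1}B$ of $X_t$ and $Y_t$. By choosing the constants in $\delta$ and $h$, we can make $\delta'\le e^{-C'\ell}$ for any fixed $C'$. Iterates are rounded to precision $\delta$ as well.

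Assumptions 2 and 4 give $\mathbb E[X_tX_t^\top]\succeq\lambda^2I_n$. The triangle inequality shows that $v^\top X_t$ has sub-Gaussian norm at most $\sigma\|v\|_2/(1-\rho)$. Summing over rows, for every fixed matrix $\Delta\ne0$,
$$\mathbb E\exp\Big(\frac{c\,\|\Delta X_t\|_2^2}{\|\Delta\|_F^2}\Big)\le2.\tag{18}$$

There are at most $2\ell$ rounds. We show that each round either returns an accurate estimate or preserves the invariant $\|\bar A-A_c\|_F\le r$, which holds initially. Condition on the start of a round. Let $w=C_2r\sqrt\ell$ with $C_2$ large, and define $\pi_w=\mathbb P(\|\bar d_t\|_2\le w/2)$.

**Steps (ii) and (iii).** By (18), outside an event of probability $e^{-\ell}$, all $N_1$ transitions have $\|(\bar A-A_c)X_t\|_2\le w/8$. Under (3), each observed residual is then within $w/4$ of $\bar d_t$. Hence every clean transition passes the test, and every transition that passes has $\|\bar d_t\|_2\le w/2$.

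If the buffer does not overflow, Lemma 1 shows that the output has error at most $\epsilon$. If $\pi_w<K\alpha$, Chernoff's bound shows that more than $2K\alpha N_1$ disturbances have norm at most $w/2$ with probability at most $e^{-K\alpha N_1/3}\le e^{-\ell}$. It therefore suffices to analyze Step (iv) when $\pi_w\ge K\alpha$. For $K=1$, this inequality always holds, so the buffer is unnecessary.

**Step (iv).** First run the update on $(X_t,Y_t)$ without rounding. The map $\operatorname{clip}_w$ is odd and is the 1-Lipschitz gradient of a convex function. By symmetry and monotonicity, for fixed $v$,
$$\mathbb E\langle\operatorname{clip}_w(\bar d_t+v),v\rangle=\mathbb E\langle\operatorname{clip}_w(\bar d_t+v)-\operatorname{clip}_w(\bar d_t),v\rangle\ge\pi_w\|v\|_2^2\,\mathbf 1\{\|v\|_2\le w/2\}.$$
The error $\Delta=\bar A-A$ satisfies $\|\Delta\|_F\le2r$. By (18),
$$\mathbb E\Big[\|\Delta X_t\|_2^2\,\mathbf 1\{\|\Delta X_t\|_2\le w/2\}\Big]\ge\lambda^2\|\Delta\|_F^2-\frac{C\|\Delta\|_F^4}{w^2}\ge\frac{\lambda^2}2\|\Delta\|_F^2.$$
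The projection does not increase the distance to $\bar A$. The next error $\Delta^+$ thus satisfies
$$\mathbb E\big[\|\Delta^+\|_F^2\mid\Delta\big]\le(1-\eta K\alpha\lambda^2)\|\Delta\|_F^2+C\eta^2w^2n.$$
Choose the constant in $\eta$ small, and then the constant in $N_2$ large. After $N_2$ steps, the expected squared error is at most
$$r^2e^{-\eta K\alpha\lambda^2N_2}+\frac{C\eta w^2n}{K\alpha\lambda^2}\le\frac{r^2}{1600\,\ell}.$$
The error therefore exceeds $r/4$ with probability at most $1/(100\ell)$.

Under (3), $\eta\|X_t\|_2^2\le2$. Each ideal update is then a nonexpansive gradient step followed by a projection. Using the rounded data and rounding the iterate changes one update by at most $e^{O(\ell)}\delta'$. The actual and ideal runs thus differ by at most $N_2e^{O(\ell)}\delta'\le r/4$. The actual error is at most $r/2$, which preserves the invariant.

The total failure probability is at most $0.02+O(\ell e^{-\ell})<0.1$. The horizon is $O(\ell h(N_1+N_2))$, which is the stated bound. The buffer holds $O(Kn\ell)$ transitions of $O(n\ell)$ bits each, and the matrices take $O(n^2\ell)$ bits. Each update in Step (iv) takes $O(n^2)$ operations. ∎

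## F Proof of Theorem 5

We may assume that $T+1\le e^u$, since otherwise the claim is immediate. It suffices to bound $T$ below by a constant times each of the two terms.

**The first term.** Use the system (12) with $H=q\lceil\sqrt{k/\alpha}\rceil$ and the channel
$$P(y\mid m)=(1-2\alpha)\phi(y-m)+2\alpha\mathbf 1\{y=m\}.$$
This channel satisfies (13). Also, $H\le5\sqrt n/\alpha^2$ and $\|\bar A\|_2\le\sqrt\alpha\le1/2$. Hence Assumptions 1–4 hold as in Appendix C. An error of at most $\epsilon\le\alpha/4$ leaves at most $4\epsilon^2H^2/q^2\le k/4$ wrong bits.

Compare this with the process in which every $y_t$ is drawn independently from $\phi$. That process is independent of $\theta$, so its success probability is at most $e^{-k/8}$. By convexity of relative entropy,
$$\mathrm{KL}\big(P(\cdot\mid m)\,\|\,\phi\big)\le\frac{m^2}{2H^2}+2\alpha\log(3H).$$
The expectation of the right side is at most $C\alpha u$. By the chain rule and (17), $0.9k/8\le CT\alpha u+\log2$. Thus $T\ge cn/(\alpha u)$, with no restriction on memory.

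**The second term.** Let
$$D=\Big\lfloor\frac{c_1}{\alpha u^2(1+M/n^2)}\Big\rfloor.$$
If $D<C_1u$, the second term is $O(n/u)$ and is covered by the first. Otherwise, (8) holds, and we use the system of Appendix C with the channel $P^{\rm sym}$.

For $|m|\le H/2$, we have
$$P^{\rm sym}(y\mid m)-Q(y\mid m)=\phi(y-m)-\phi(y)+3\alpha\,b(y),$$
where
$$b(y)=\psi(y-m)\big(\mathbf 1\{|y-m|\le H\}-\mathbf 1\{|y|\le H\}\big).$$
The function $b$ is nonzero at no more than $2|m|\le H$ points. At each of them, $|y|\le3H/2$ and $y-m$ is at distance at least $H/2$ from $N\mathbb Z$. By (10), $|b(y)|\le3/(DH)$, and hence $\sum_yb(y)^2/\phi(y)\le90/D^2$. Completing the square gives
$$\sum_y\frac{(\phi(y-m)-\phi(y))^2}{\phi(y)}=e^{m^2/H^2}-1\le\frac{2m^2}{H^2}.$$
Relative entropy is at most the chi-squared divergence, and $Q\ge\phi/2$. Therefore,
$$\mathrm{KL}\big(P^{\rm sym}(\cdot\mid m)\,\|\,Q(\cdot\mid m)\big)\le\frac{8m^2}{H^2}+\frac C{D^2}.$$

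By (9), the left side of (14) is at most $CTu/D^2$. So (14) holds whenever $T\le cnD^2/u^3$. Since $\epsilon\le\sqrt u/D$, inequality (15) then contradicts $\epsilon$-accuracy. Hence
$$T>\frac{cnD^2}{u^3}\ge\frac{c'n}{\alpha^2u^7(1+M/n^2)^2}.\qquad∎$$
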